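# How Well Can a Stay Gate Focus a Collision-Free Fleet? A Harmonic Threshold and the Optimal Delay Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

A stay gate keeps an unmanned aerial vehicle (UAV) at its cell with a probability that increases with the local CUSUM evidence. Xia, Zhang and Liu use a sigmoid gate to focus a collision-free fleet on anomalies. We determine how well any monotone gate can do when it is fixed before the alarm threshold $H$ and departing UAVs choose their direction uniformly.

We consider $N$ UAVs and more than $N$ Gaussian mean shifts at non-adjacent interior grid cells. Their CUSUM drifts are $\kappa_1\ge\dots\ge\kappa_N>\kappa_{N+1}\ge\dots>0$. Without uncertainty inflation, the best exponent of $H$ in the excess delay over an oracle is exactly $\min\{\theta,1\}$, where

$$\theta=\kappa_{N+1}\Big(\frac1{\kappa_1}+\dots+\frac1{\kappa_N}\Big).$$

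One explicit gate attains this exponent on every such instance. If $\theta>1$, no gate has excess delay $o(H)$. A single UAV can therefore always be focused, but a fleet cannot. The lower bound extends to inflated statistics with adjusted drifts. For a suitable placement of the shifts, it also extends to every fully supported router that sees only the unlabelled positions of the fleet.

## 1 Introduction

A mobile fleet detects a change quickly if it spends its time where the change is largest. Xia, Zhang and Liu [1] divide this task between a learned router and a *stay gate*. The router chooses where a UAV goes. The gate decides whether it goes at all, by comparing the CUSUM statistic of its cell with those of the neighboring cells. Their focusing theorem shows that the gate holds a UAV at an isolated anomaly with limiting probability at least $1-8\epsilon/9$, where $\epsilon$ is an exploration rate. Their delay bound is expressed through the resulting visit frequencies, which are not determined.

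When anomalies outnumber UAVs and differ in size, holding a UAV at some anomaly is not enough. A gate that holds too firmly leaves it on a weak anomaly, and a gate that holds too loosely keeps sending it away from a strong one. The gate also cannot be tuned to the alarm threshold, which [1] calibrates only after the policy is fixed. We ask how far a better gate can improve the focusing and delay guarantees without help from the router.

Our results are for Gaussian shifts at isolated interior cells, with the $N$-th strongest anomaly strictly stronger than the next.

1. **A lower bound for all monotone gates.** With uniform routing, the exponent of the excess delay is at least $\min\{\theta,1\}$. For $\theta>1$ the excess is not $o(H)$. This holds at every exploration rate, and with inflation after adjusting the drifts (Theorem 1).
2. **A matching gate.** With uniform routing and no inflation or forced exploration, leaving with probability about $\log\log x/x$ at evidence gap $x$ attains this exponent (Theorem 2).
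3. **False-alarm calibration.** Both bounds persist when the threshold is calibrated to a false-alarm constraint (Theorem 3).

The harmonic sum comes from collision avoidance. A UAV that leaves one of the $N$ best anomalies cannot enter the other $N-1$, because they are occupied. A vacant weaker anomaly, however, receives visits from all $N$ UAVs.

## 2 Related Work

**Detection under sampling control.** The inflated top-$N$ statistic goes back to Liu, Mei and Shi [2]. Table 1 lists the closest delay guarantees. Cyclic sampling has bounded excess delay for one affected stream [3]. Its first-order optimality extends to several affected streams of equal strength [4]. Unequal strengths are handled in [5] by estimating the post-change law from a window of past data. Stochastic patrols for quickest detection are studied in [6]. These works do not optimize over gates or model exclusion between moving sensors.

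*Table 1: The closest delay guarantees.*

| Work | Sampling rule | Collision-free motion | Guarantee |
|---|---|---|---|
| [3], [4] | Cyclic, switching at zero evidence | No | Optimal for one anomaly, or equal anomalies |
| [5] | Windowed estimation | No | First-order optimal |
| [1] | Learned router and sigmoid gate | Yes | Bound in terms of visit frequencies |
| This paper | Any monotone gate, uniform router | Yes | Exact exponent, without inflation |

**Reinforced processes.** For $N=1$, our exponent $\kappa_2/\kappa_1$ is the known growth exponent of the inferior color in a randomly reinforced urn [7, Theorem 3.2]. That result motivates the nearly reciprocal gate used here. Fixation under summable reciprocal weights is classical [8], and so is the risk that a reinforcement rule settles on the wrong arm [9]. Other reinforcement models have phase transitions in the strength of reinforcement [10, 11]. We know of no earlier proof of optimality over all monotone gates, or of the harmonic threshold under exclusion. Our upper bound uses the Poisson-equation method of stochastic approximation [12] and a standard fact about electrical networks [13].

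## 3 Problem Formulation

**Environment.** The region is a rectangular grid of $K$ cells, with moves to the eight surrounding cells. At step $t$, the $N$ UAVs occupy a set $\mathcal V_t$ of distinct cells and sample each of them. Step 1 is the first step after the change. A sample from cell $k$ has law $\mathcal N(\mu_k,1)$. The anomalies are the cells of $\mathcal B=\{k:\mu_k\ne0\}$, and all other cells are called *null*.

**Statistics.** We use the detector of [1]. Put $\ell^\pm(y)=\pm\mu_{\min}y-\mu_{\min}^2/2$, where $\mu_{\min}>0$. A sample $y$ from cell $k$ updates

$$w^{k,\pm}\leftarrow\max\{0,\,w^{k,\pm}+\ell^\pm(y)\}.$$

At an unobserved cell, both statistics increase by the inflation $C^U\ge0$. Let $w^k_t=\max\{w^{k,+}_t,w_t^{k,-}\}$, and let $\Lambda_t$ be the sum of the $N$ largest $w^k_t$. The alarm time is $T(H)=\inf\{t\ge1:\Lambda_t>H\}$.

The drift at cell $k$ is $\kappa_k=\mu_{\min}|\mu_k|-\mu_{\min}^2/2$. It equals the Kullback–Leibler information only when $|\mu_k|=\mu_{\min}$, so we state all rates in terms of $\kappa_k$.

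**Assumptions.**

- **(A1)** Samples are independent across cells and steps.
- **(A2)** Every anomaly has eight neighbors, all of them null.
- **(A3)** The anomalies are labelled $1,\dots,b$, with $b>N$ and
$$\kappa_1\ge\dots\ge\kappa_N>\kappa_{N+1}\ge\dots\ge\kappa_b>C^U.$$
- **(A4)** The positions and statistics at the change are arbitrary but fixed.

Isolation and the condition $\kappa_k>C^U$ are also hypotheses of the focusing theorem in [1]. Constants below may depend on the instance, the initial state and the policy, but never on $t$ or $H$.

**Objective.** Let $\mathcal B^*=\{1,\dots,N\}$ and $\kappa_*=\sum_{j\le N}\kappa_j$. An oracle that parks on $\mathcal B^*$ has mean delay $H/\kappa_*+O(1)$, and Lemma 2 shows that no dispatch policy does better. We study the excess delay

$$R(H)=\mathbb E\,T(H)-H/\kappa_*.$$

With $a_k=\kappa_k-C^U$, define

$$\theta=a_{N+1}\sum_{j=1}^N\frac1{a_j}.$$

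## 4 Gated Dispatch Policies

After sampling, the UAVs decide one at a time in a fixed order. A neighboring cell is *free* if no other UAV holds it. Earlier UAVs hold their new cells, and later UAVs hold their current cells. This is the reservation mask of [1].

A UAV with no free neighbor stays. Otherwise, at cell $k$, it computes the gap

$$\Delta=w^k_t-\max\{w^i_t: i\text{ is a free neighbor of }k\}.$$

With probability $\epsilon$, it chooses uniformly among staying and moving to a free neighbor. With the remaining probability it consults the gate and leaves with probability $\varphi(\Delta)$. If it leaves in this way, the router chooses the free neighbor.

A **gate** is any nonincreasing function $\varphi:\mathbb R\to[0,1]$ with $\varphi(0)>0$. The gate of [1] is $\varphi(x)=1/(1+e^x)$.

A router is **blind** if its law depends only on the UAV's cell and the set of cells held by the others, and gives every free neighbor positive probability. The uniform router is blind.

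No part of the policy depends on $H$. We may therefore let the process continue after an alarm.

## 5 Theoretical Properties of Gated Dispatch

**Theorem 1 (Limit of Every Gate).** *Assume (A1)–(A4). Take the uniform router, any gate, and any $\epsilon\in[0,1]$.*

*(i) If $\theta>1$, then $\limsup_{H\to\infty}R(H)/H>0$.*

*(ii) For every $0<\beta<\min\{\theta,1\}$, we have $\limsup_{H\to\infty}R(H)/H^\beta=\infty$.*

*For any other blind router, both statements hold after a suitable permutation of the shifts among the cells of $\mathcal B$. The permutation does not depend on the gate.*

Appendix B contains the proof. To see the mechanism, take $C^U=\epsilon=0$ and put

$$\Phi(x)=\int_0^x\varphi(u)\,du.$$

An anomaly $k$ that has been sampled $n$ times has been left about $\Phi(\kappa_kn)/\kappa_k$ times. If the fleet is usually on $\mathcal B^*$, each departure from $\mathcal B^*$ produces on average one visit to anomaly $N+1$. The number $n$ of samples taken there by time $t$ must then satisfy, approximately,

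$$\Phi(\kappa_{N+1}n)\ge\theta\,\Phi(\kappa_Nt).$$

For $\theta>1$ this is impossible. For $\theta\le1$, making $n$ polynomially smaller than $t^\theta$ forces $\Phi$ to grow more slowly than a logarithm. Such a gate is too likely to trap a UAV on the weak anomaly.

The best gate lies just above the logarithmic boundary. Define

$$\varphi_*(x)=\frac{\log\log(x_++16)}{x_++2},\qquad x_+=\max\{x,0\}.$$

This function is nonincreasing, and its integral satisfies $\Phi(x)\sim\log x\,\log\log x$.

**Theorem 2 (An Optimal Gate).** *Assume (A1)–(A4). Take the uniform router, the gate $\varphi_*$, and $C^U=\epsilon=0$. Then $R(H)=O(H)$. If $\theta<1$, then $R(H)\le H^{\theta+o(1)}$.*

The proof is in Appendix C. For the uniform router and $C^U=0$, the two theorems give

$$\min_{\varphi,\,\epsilon}\ \limsup_{H\to\infty}\frac{\log\max\{R(H),1\}}{\log H}=\min\{\theta,1\}.$$

The minimum is unchanged if the gate may be chosen with knowledge of the instance.

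In contrast, every policy with $\epsilon>0$ has $\limsup R(H)/H>0$ on these instances, whatever its router. So does the sigmoid gate with $\epsilon=0$ and a blind router. Both facts follow from Lemmas 2–4.

It remains to check that $\varphi_*$ does not gain its speed by raising more false alarms. Let $\mathrm{ARL}_0(H)$ be the mean alarm time when all cells are null and all statistics start at zero.

**Theorem 3 (Calibration).** *Assume (A1). For large $H$, every dispatch policy has $\mathrm{ARL}_0(H)\le Ce^H$. The policy of Theorem 2 has $\mathrm{ARL}_0(H)\ge e^H/H^C$.*

Appendix D gives the proof. The constraint $\mathrm{ARL}_0\ge\alpha$ thus forces $H\ge\log\alpha-O(1)$, and $\varphi_*$ meets it with $H=\log\alpha+O(\log\log\alpha)$. Theorems 1 and 2 therefore also hold for the calibrated delay, with $\log\alpha$ in place of $H$.

## 6 Examples

Take $\mu_{\min}=1$, $C^U=0$ and the uniform router. Suppose $N$ anomalies have shift 2 and one more has shift 1. The drifts are $3/2$ and $1/2$, so $\theta=N/3$. The optimal exponent is $1/3$ for one UAV, $2/3$ for two, and $1$ for three. With four or more UAVs, no gate has excess delay $o(H)$.

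The simulations in [1] use shifts between 1 and 4. For any instance satisfying (A1)–(A4) with shifts in this range, $\mu_{\min}=1$ and $C^U\le0.01$, we have $\theta\ge0.14N$. All such instances are above the threshold once $N\ge8$. Those simulations themselves use equal shifts, so (A3) does not cover them.

## 7 Conclusion

With uniform routing and no inflation, the power of a monotone stay gate is governed by the number $\theta$. Below one, a nearly reciprocal gate focuses the fleet and has the optimal delay exponent. Above one, no gate matches the oracle to first order.

**Limitations and future work.** The exponent bound concerns blind routers. A learned router that reads the statistics or UAV identities may beat it. However, the bound does limit any guarantee that must hold for all learned routers, as the guarantees of [1] do.

The matching upper bound is proved only for $C^U=0$, and its constants depend on the state at the change. For $\theta>1$, we do not bound the linear coefficient away from zero uniformly over gates. Adjacent anomalies and non-monotone gates remain open.

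## References

[1] X. Xia, C. Zhang, and K. Liu. Learning collision-free dispatch policies for route-wise decision-dependent anomaly detection. *NeurIPS*, 2026.

[2] K. Liu, Y. Mei, and J. Shi. An adaptive sampling strategy for online high-dimensional process monitoring. *Technometrics*, 57(3), 2015.

[3] Q. Xu, Y. Mei, and G. V. Moustakides. Optimum multi-stream sequential change-point detection with sampling control. *IEEE Transactions on Information Theory*, 67(11), 2021.

[4] A. Chaudhuri, G. Fellouris, and A. Tajer. Round robin active sequential change detection for dependent multi-channel data. arXiv:2403.16297.

[5] V. V. Veeravalli, G. Fellouris, and G. V. Moustakides. Quickest change detection with controlled sensing. arXiv:2310.17223.

[6] V. Srivastava, F. Pasqualetti, and F. Bullo. Stochastic surveillance strategies for spatial quickest detection. *International Journal of Robotics Research*, 32(12), 2013.

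[7] C. May and N. Flournoy. Asymptotics in response-adaptive designs generated by a two-color, randomly reinforced urn. *Annals of Statistics*, 37(2), 2009.

[8] B. Davis. Reinforced random walk. *Probability Theory and Related Fields*, 84, 1990.

[9] D. Lamberton, G. Pagès, and P. Tarrès. When can the two-armed bandit algorithm be trusted? *Annals of Applied Probability*, 14(3), 2004.

[10] M. Benaïm, O. Raimond, and B. Schapira. Strongly vertex-reinforced-random-walk on the complete graph. arXiv:1208.6375.

[11] R. van der Hofstad, M. Holmes, A. Kuznetsov, and W. Ruszel. Strongly reinforced Pólya urns with graph-based competition. arXiv:1406.0449.

[12] A. Benveniste, M. Métivier, and P. Priouret. *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.

[13] R. Lyons and Y. Peres. *Probability on Trees and Networks*. Cambridge University Press, 2016.

[14] R. Durrett. *Probability: Theory and Examples*. Cambridge University Press, 5th edition, 2019.

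[15] D. A. Freedman. On tail probabilities for martingales. *Annals of Probability*, 3(1), 1975.

[16] D. Siegmund. *Sequential Analysis*. Springer, 1985.

## A Notation and Basic Estimates

The letters $c,C$ denote positive constants. Let $n^k_t$ be the number of samples from cell $k$ through step $t$. Define the wasted time

$$W_t=\#\{s\le t:\mathcal V_s\ne\mathcal B^*\}.$$

We read the samples of each cell from its own i.i.d. sequence. Every sample is followed by one decision at that cell, and a decision to move is a *departure*.

By (A2), the null cells induce a connected graph, since a path can go around any anomaly. Also by (A2), every departure from an anomaly lands on a null cell.

Monotonicity of $\varphi$ gives, for $u>0$,

$$\frac{\Phi(um)}u-1\le\sum_{n=1}^m\varphi(un)\le\frac{\Phi(um)}u,\qquad \Phi(ux)\le\max\{1,u\}\,\Phi(x).\tag{1}$$

We use two martingale results.

**Lévy's Borel–Cantelli lemma** [14]. If adapted events $E_n$ have conditional probabilities $p_n$, then almost surely
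$$\sum_{n\le m}\mathbf 1_{E_n}=(1+o(1))\sum_{n\le m}p_n+O(1).$$
We call $\sum p_n$ the *compensator* of the count.

**Freedman's inequality** [15]. If a martingale starts at zero, has increments bounded by $C$ and has predictable variance $V_n$, then
$$\Pr(|M_n|\ge x,\ V_n\le v)\le2\exp\{-x^2/(2v+2Cx)\}.$$

Let $S^k_n$ be the sum of the first $n$ increments $\ell^\pm$ at cell $k$, using the sign of $\mu_k$ and using $+$ at null cells. Let $v^k_n$ be the two-sided statistic after $n$ samples, computed without inflation. Put $\tilde w^k_t=w^k_t-C^Ut$. Gaps are unchanged when $w$ is replaced by $\tilde w$.

**Lemma 1 (Growth of the Statistics).** *With $n=n^k_t$,*

$$S^k_n-C^Un\le\tilde w^k_t\le v^k_n-C^Un.\tag{2}$$

*At a null cell, $\Pr(v^k_n>x)\le Ce^{-x}$. For every $\eta>0$, there is a random variable $X\ge0$ with an exponential tail such that, for all $n$,*

$$|S^k_n-\kappa_kn|\le\eta n+X\ \ (\text{all }k),\qquad v^k_n\le S^k_n+X\ \ (k\in\mathcal B),\qquad v^k_n\le\eta n+X\ \ (k\notin\mathcal B).\tag{3}$$

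*Proof.* Inequality (2) follows by induction on $t$. The first part of (3) is a Gaussian tail bound summed over $n$.

Consider a side with $\mathbb Ee^{\ell}\le1$. This includes both sides at a null cell and the wrong side at an anomaly. Its CUSUM is at most the initial value plus the largest partial sum ending at $n$. By time reversal and the maximal inequality, that sum exceeds $x$ with probability at most $e^{-x}$. Summing over $n$ bounds this CUSUM by $\eta n+X$.

At an anomaly, the correct side is at most its initial value plus $S^k_n-\min_iS^k_i$, and $-\min_iS^k_i$ has an exponential tail. The wrong side is at most $\kappa_kn/2+X'$, and $S^k_n\ge\kappa_kn/2-X'$, for some $X'$ with an exponential tail. Enlarging $X$ proves (3). ∎

**Lemma 2 (Delay and Wasted Time).** *Every dispatch policy satisfies*

$$R(H)\ge c\,\mathbb EW_{T(H)}-C.$$

*If the policy does not depend on $H$, then $R(H)=o(H)$ implies $W_t=o_P(t)$. Likewise, $R(H)=O(H^\beta)$ with $\beta>0$ implies $W_t=O_P(t^\beta)$.*

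*Proof.* Let $\delta=a_N-a_{N+1}$ and $\eta=\min\{a_b,\delta/(2N)\}$. We have

$$\Lambda_t\le NC^Ut+\sum_k(\tilde w^k_t)_+.$$

By Lemma 1, the term of an anomaly is at most $S^k_n-C^Un+X$, because this quantity is nonnegative. The term of a null cell is at most $\eta n+X$.

At most $NW_t$ samples come from null cells. Moreover,

$$\sum_{k\in\mathcal B}a_kn^k_t\le t\sum_{j\le N}a_j-\delta W_t.$$

It follows that

$$\Lambda_t\le\kappa_*t-\frac\delta2W_t+M_t+KX,\qquad M_t=\sum_{k\in\mathcal B}\big(S^k_{n^k_t}-\kappa_kn^k_t\big).$$

The process $M_t$ is a martingale whose increments have bounded conditional variance. If $\mathbb ET(H)<\infty$, optional stopping proves the first claim. Otherwise the claim is trivial.

Since $M_t/t\to0$ almost surely, $\Pr(T(2\kappa_*t)\ge t)\to1$. On this event, $W_t\le W_{T(2\kappa_*t)}$. Markov's inequality gives the remaining claims. ∎

## B Proof of Theorem 1 and Supporting Lemmas

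Write $\varphi(\infty)=\lim_{x\to\infty}\varphi(x)$. In this appendix, $k=N+1$.

**Lemma 3 (A Floor on Departures Wastes Linear Time).** *If $\epsilon>0$ or $\varphi(\infty)>0$, then $W_t$ is not $o_P(t)$, whatever the router.*

*Proof.* When $\mathcal V_s=\mathcal B^*$, the first UAV moves to a null cell with probability at least $(1-\epsilon)\varphi(\infty)+8\epsilon/9>0$. Hence $\mathbb EW_{t+1}\ge c(t-\mathbb EW_t)$. Since $W_t\le t$, the claim follows. ∎

For the next three lemmas, let $\epsilon=\varphi(\infty)=0$ and let the router be blind. Let $p>0$ be the smallest probability that it assigns to a free neighbor. We set the gap to $+\infty$ when there is no free neighbor.

**Lemma 4 (Trapping).** *For large $H$, we have $R(H)\ge cHe^{-C\Phi(H)}-C$.*

*Proof.* **Step 1: cell $k$ is reached with positive probability.** Suppose it is vacant. Choose a nearest UAV and a neighboring cell one step closer to $k$.

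For any fixed number of steps, all samples lie in $(-\mu_{\min}/4,\mu_{\min}/4)$ with positive probability. On this event, the statistic of the chosen UAV's cell falls to zero unless the UAV leaves first. Its gap is then nonpositive, so it leaves with probability at least $\varphi(0)$.

Whenever it leaves, it takes the chosen cell with probability at least $p$, unless another UAV has already come closer to $k$. Thus the distance from the fleet to $k$ decreases with positive probability. Iterating proves the claim.

Consequently there are $t_0,x_0$ for which the following event has positive probability: $k\in\mathcal V_{t_0}$, and all earlier statistics are at most $x_0$. Condition on this event and restart the clock at $t_0$. The unused samples are fresh.

**Step 2: the UAV stays.** Choose $x_1\ge0$ with $\varphi(x_1)\le1/2$, and put $\eta=a_k/4$. For suitable constants $x_2,x_3$, the following conditions hold together with positive probability, for all $n\ge1$:

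$$v^i_n\le\eta n+x_2\ \ (i\notin\mathcal B),\qquad S^k_n\ge x_1+x_2+(\kappa_k-\eta)n,\qquad v^i_n\le x_3n\ \ (i\in\mathcal B).$$

Here each $v^i$ is started from $x_0$, and we take $x_2\ge x_0$. The first condition has positive probability for large $x_2$. The second is independent of it, and has positive probability because the first increment is unbounded. The third preserves positivity when $x_3$ is large.

On this event, the alarm takes at least $cH$ steps. As long as the UAV remains at $k$, its gap after $n$ samples is at least $x_1+a_kn/2$, by (2).

The gate's randomization is independent of the sample sequences. So the UAV remains for $m=\lfloor cH\rfloor$ steps with conditional probability at least

$$\prod_{n\le m}\big(1-\varphi(x_1+a_kn/2)\big)\ge\exp\Big(-2\sum_{n\le m}\varphi(a_kn/2)\Big)\ge e^{-C\Phi(H)}.$$

All these steps are wasted. Lemma 2 completes the proof. ∎

Let $\Delta^j_n$ be the gap at the decision following the $n$-th sample of anomaly $j$.

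**Lemma 5 (Growth of the Gap).** *Suppose $\Phi(\infty)=\infty$. Almost surely, for every anomaly $j$ and every $\eta>0$, we have $\Delta^j_n\ge(a_j-\eta)n$ for all but finitely many of the samples taken at $j$.*

*Proof.* By Lemma 1, it suffices to show that $\tilde w^i\le o(n)$ at the $n$-th sample of $j$, for every neighbor $i$ of $j$. If $C^U>0$, then (2) and (3) bound $\tilde w^i$ above by a finite random variable.

Suppose $C^U=0$. By (3), it suffices to prove $n^i_t\le Cn^j_t+O(1)$ almost surely.

Each one-sided CUSUM at $i$ is a reflected random walk with negative drift. It is ergodic, and its stationary probability of exceeding 2 is at most $e^{-2}$. Hence $v^i_m\le2$ for at least two thirds of the indices $m$, asymptotically.

Consider a decision at $i$ following such a sample. If $j$ is held by another UAV, then $j$ is sampled at this step or the next. If $j$ is free, the UAV moves there with probability at least $p\varphi(2)$. This is positive because $\Phi$ is unbounded.

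Each sample of $j$ accounts for at most two such decisions. Lévy's lemma therefore gives $n^j_{t+1}\ge cn^i_t-O(1)$, as required. ∎

For $j\le N$, consider the Markov chain of moves made by one UAV while the others remain on $\mathcal B^*\setminus\{j\}$. It is irreducible. Write $\pi_j$ for its stationary law, and put

$$r_j=\pi_j(k)/\pi_j(j).$$

This is the mean number of visits to $k$ in one excursion from $j$.

**Lemma 6 (Departure Balance).** *If $\Phi(\infty)=\infty$ and $W_t=o_P(t)$, then*

$$\frac{\Phi(a_kn^k_t)}{a_k}\ge\sum_{j\le N}r_j\frac{\Phi(a_jt)}{a_j}-o_P(\Phi(t)).$$

*Proof.* Almost surely finite random constants are $o_P(\Phi(t))$, because $\Phi$ is unbounded.

**Step 1: departures from $k$.** Let $A_t$ count them through step $t$. Its compensator is $\sum_{n\le n^k_t}\varphi(\Delta^k_n)$. Lemma 5, inequality (1) and Lévy's lemma give

$$A_t\le\Phi(a_kn^k_t)/a_k+o(\Phi(t))\quad\text{almost surely.}\tag{4}$$

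**Step 2: departures from $\mathcal B^*$.** Call a decision at $j\le N$ *clean* if all UAVs are on $\mathcal B^*$ at that moment, and *dirty* otherwise.

Fix $\eta\in(0,1)$. If $W_{2n}\le\eta n$, then the $n$-th sample of $j$ occurs by step $(1+\eta)n$. Call $n$ *regular* if $W_{2n}\le\eta n$ and the decision following this sample is clean.

A dirty decision at step $s$ implies that step $s$ or step $s+1$ is wasted. The expected number of irregular $n\le m$ is therefore at most

$$\sum_{n\le m}\Pr(W_{2n}>\eta n)+2\,\mathbb EW_{2m+1}=o(m).$$

Since $\varphi$ is nonincreasing and $\Phi$ is unbounded, summation by parts gives

$$\mathbb E\sum_{n\le t,\ n\text{ irregular}}\varphi(a_jn/2)=o(\Phi(t)).\tag{5}$$

By (5), Lemma 5 and Lévy's lemma, the number $Q_t$ of dirty departures from $\mathcal B^*$ through step $t$ is $o_P(\Phi(t))$.

At a regular index $n$, each neighbor of $j$ has been sampled at most $\eta n$ times. Lemma 1 then gives $\Delta^j_n\le(a_j+C\eta)n$ for all large regular $n$. We may take $C\ge a_j$, independent of $\eta$.

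By (1) and (5), the compensator of the clean departures from $j$ is at least

$$\sum_{n\le t/(1+\eta)}\varphi((a_j+C\eta)n)-o_P(\Phi(t))\ge\frac{\Phi(a_jt)}{a_j+C\eta}-o_P(\Phi(t)).$$

As $\eta$ is arbitrary, their number $D^j_t$ satisfies

$$D^j_t\ge\Phi(a_jt)/a_j-o_P(\Phi(t)).\tag{6}$$

**Step 3: excursions.** For each $j\le N$, draw in advance an i.i.d. sequence of excursions from $j$ of the chain defining $\pi_j$. Let $Y^j_m$ count the visits to $k$ in the $m$-th excursion.

The UAV making the $m$-th clean departure from $j$ follows that excursion until it returns or another UAV moves. The gate determines how long it waits at each cell. This construction has the correct law because the router is blind.

At most one excursion is in progress at a time, and each interruption is a dirty departure. Thus at most $Q_t+1$ of the excursions begun by step $t$ are incomplete. For any fixed $y>0$,

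$$A_t\ge\sum_{j\le N}\sum_{m\le D^j_t}\min\{Y^j_m,y\}-y(Q_t+1).$$

Apply (6) and the law of large numbers, and then let $y\to\infty$. Since $\mathbb EY^j_m=r_j$, comparison with (4) proves the lemma. ∎

**Proof of Theorem 1.**

**Step 1: placing the shifts.** For the uniform router, $\pi_j$ is proportional to degree in the grid with $\mathcal B^*\setminus\{j\}$ deleted. Both $j$ and $k$ have degree eight there, so $r_j=1$.

For a general blind router, permute the shifts uniformly at random among the cells of $\mathcal B$, keeping track of their ranks. Exchanging ranks $j$ and $k$ preserves the set of parked cells and replaces $r_j$ by $1/r_j$. Hence

$$\mathbb Er_j=\tfrac12\,\mathbb E(r_j+1/r_j)\ge1.$$

Some permutation therefore has $a_k\sum_jr_j/a_j\ge\theta$. Fix it.

**Step 2: the threshold.** Suppose $R(H)=o(H)$. Lemma 2 gives $W_t=o_P(t)$. Lemma 3 forces $\epsilon=\varphi(\infty)=0$, and Lemma 4 then forces $\Phi(\infty)=\infty$.

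Apply Lemma 6. Since $n^k_t\le W_t$ and $a_j\ge a_N$ for $j\le N$, we obtain

$$\Phi(a_kW_t)\ge(\theta-o_P(1))\,\Phi(a_Nt).\tag{7}$$

But $a_kW_t\le a_Nt$, so $\theta\le1$. As $R$ is bounded below, this proves (i).

**Step 3: the exponent.** Suppose $R(H)=O(H^\beta)$, and choose

$$\beta<\beta'<\theta'<\min\{\theta,1\}.$$

Inequality (7) still applies. By Lemma 2, $a_kW_t\le(a_Nt)^{\beta'}$ with probability tending to one. Consequently,

$$\Phi(x^{\beta'})\ge\theta'\,\Phi(x)\qquad\text{for all large }x.$$

The passage from $x=a_Nt$ to real $x$ is valid because $\Phi$ is unbounded and 1-Lipschitz.

Iterating this inequality gives

$$\Phi(x)=O((\log x)^s),\qquad s=\frac{\log\theta'}{\log\beta'}<1.$$

Lemma 4 now gives $R(H)\ge H^{1-o(1)}$, a contradiction. This proves (ii). ∎

## C Proof of Theorem 2 and Supporting Lemmas

The first lemma gives a bound that is uniform over all departure rates, however unequal they are.

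**Lemma 7 (A Uniformly Bounded Corrector).** *Consider a finite connected graph with positive symmetric edge conductances $\Gamma(x,y)$. Let $\omega$ be antisymmetric on its edges. There is a function $g$ such that*

$$\sum_y\Gamma(x,y)\,(g(y)-g(x))=\sum_y\Gamma(x,y)\,\omega(x,y)\quad\text{for all }x,$$

*and $\|g\|_\infty\le\sum_{\text{edges}}|\omega|$.*

*Proof.* The right sides sum to zero, so a solution exists. Fix distinct vertices $z,z'$. Let $u$ be the voltage of a unit current from $z$ to $z'$, and let $i(x,y)=\Gamma(x,y)(u(x)-u(y))$.

We have $|i|\le1$. Indeed, if $u(x)>u(y)$, all boundary edges of the set $\{u\ge u(x)\}$ carry current outward, and their total current is at most one.

Summation by parts and the equation for $g$ give

$$g(z)-g(z')=\sum_{\text{edges}}\Gamma(x,y)(u(x)-u(y))(g(x)-g(y))=-\sum_{\text{edges}}i(x,y)\,\omega(x,y).$$

Normalize $g$ to vanish at one vertex. ∎

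**Lemma 8 (Concentration on the Best Anomalies).** *Use the policy of Theorem 2, and let $Z=\#\{s\le t+1:\mathcal V_s\not\subset\mathcal B\}$. For every $\eta>0$, with probability $1-O(t^{-2})$,*

$$Z\le(\log t)^{K+4}\qquad\text{and}\qquad W_t\le t^{\theta+\eta}.$$

*Proof.* Write $\varphi=\varphi_*$, $L=\log t$ and $F=\Phi(t)$. Then $L=o(F)$.

"With high probability" means with probability $1-O(t^{-2})$. Call a quantity *negligible* if, for every $\eta>0$, its absolute value is at most $\eta F$ with high probability.

Freedman's inequality has the following consequence. A martingale with bounded increments is negligible if its predictable variance is $O(F)$ with high probability.

**Step 1: nominal departure rates.** For an anomaly $k$, put $\lambda^k_s=\varphi(\kappa_kn^k_s)$. By (1), these rates sum to $O(F)$ over all decisions made at anomalies through step $t$.

Fix a small $\eta>0$. By Lemma 1, with high probability $X\le CL$ and every null statistic through step $t+1$ is at most $CL$. Whenever the UAV has a free neighbor, we then have

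$$|\Delta^k_n-\kappa_kn|\le\eta n+CL.$$

For $n\ge CL/\eta$, both $\varphi(\Delta^k_n)$ and $\varphi(\kappa_kn)$ lie between $\varphi((\kappa_k+2\eta)n)$ and $\varphi((\kappa_k-2\eta)n)$. By (1), the sum of their absolute differences over these decisions is $O(\eta F)+O_\eta(L)$.

The total discrepancy between actual and nominal rates, over decisions with a free neighbor, is therefore negligible. In particular, there are $O(F)$ departures from $\mathcal B$ with high probability.

**Step 2: time on null cells.** Suppose a UAV is on a null cell. Choose a vacant anomaly, and measure distance to it along paths through null cells. Among the UAVs on null cells, consider a nearest one.

Either another UAV takes the next cell of its shortest path, or it moves there itself with probability at least $\varphi(CL)/8\ge c/L$. This holds as long as the null statistics remain below $CL$. Hence some UAV enters $\mathcal B$ within $K$ steps with conditional probability at least $(c/L)^K$.

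A union bound now shows that, with high probability, every stretch of $K\lceil L^{K+2}\rceil$ steps with $\mathcal V_s\not\subset\mathcal B$ contains an entry into $\mathcal B$. Every maximal run of such steps also ends with an entry, unless it reaches the horizon. There are $O(F)$ entries by Step 1. Thus $Z\le L^{K+4}$ with high probability.

Call step $s$ *quiet* if $\mathcal V_s\cup\mathcal V_{s+1}\subset\mathcal B$. Nobody moves in a quiet step. At most $2Z$ steps are not quiet. By monotonicity, the nominal rates of the decisions at anomalies in those steps sum to at most

$$\sum_{k\in\mathcal B}\Phi(2\kappa_kZ)/\kappa_k,$$

which is negligible. By Step 1, so is the sum of the actual rates.

In this proof, call a decision at an anomaly *clean* if all UAVs are on $\mathcal B$ at that moment, and *dirty* otherwise. Dirty decisions occur only in steps that are not quiet. The number of dirty departures is therefore negligible.

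**Step 3: a reversible chain on sets of anomalies.** Let $S\subset\mathcal B$ have $N-1$ elements. For $k,l\in\mathcal B\setminus S$, run simple random walk from $k$ on the grid with $S$ deleted. Let $c_S(k,l)$ be the probability that its first return to $\mathcal B$ is at $l$.

These probabilities are positive. They are symmetric by path reversal, because $k$ and $l$ both have degree eight.

For a positive vector $\lambda$, define a generator on the $N$-subsets $x$ of $\mathcal B$ by

$$\mathcal L_\lambda g(x)=\sum_{k\in x}\sum_{l\in\mathcal B\setminus x}\lambda^k\,c_{x-k}(k,l)\,[g(x-k+l)-g(x)].$$

It is reversible with respect to the weights $\prod_{k\in x}1/\lambda^k$. The conductance between $S+k$ and $S+l$ is $c_S(k,l)\prod_{i\in S}1/\lambda^i$.

Fix an anomaly $h>N$. For $j\le N$ and $j,h\notin S$, put

$$\omega(S+h,S+j)=-\omega(S+j,S+h)=1/c_S(h,j).$$

Set $\omega=0$ on all other edges. Lemma 7 provides functions $g_\lambda$, bounded uniformly in $\lambda$, with $\mathcal L_\lambda g_\lambda=f_\lambda$, where

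$$f_\lambda(x)=\sum_{j\le N}\Big(\lambda^h\mathbf 1\{h\in x,\,j\notin x\}-\lambda^j\mathbf 1\{j\in x,\,h\notin x\}\Big).$$

If $h\in x$, then some $j\le N$ is missing from $x$. Hence

$$f_\lambda(x)\ge\lambda^h\mathbf 1\{h\in x\}-\sum_{j\le N}\lambda^j\mathbf 1\{j\in x\}.\tag{8}$$

**Step 4: the sum of $f$ is negligible.** Round each coordinate of $\lambda_s$ down to a power of $1+\eta$. Let $g_s$ be the corrector for the rounded vector.

Each coordinate is nonincreasing in $s$ and at least $c/t$. So $g_s$ changes only $O(L/\eta)$ times. Since $\mathcal L_\lambda$ and $f_\lambda$ are linear in $\lambda$,

$$|\mathcal L_{\lambda_s}g_s(x)-f_{\lambda_s}(x)|\le C\eta\sum_{k\in x}\lambda^k_s,\tag{9}$$

where $C$ does not depend on $\eta$.

At each clean departure, draw the departing UAV's walk up to its first return to $\mathcal B$, and add this walk to the filtration. The UAV follows it unless another UAV moves first. Let $x$ be the occupied set at the departure, and let $y$ be the set that completing the walk would produce. Define

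$$G=\sum_{\text{clean departures through step }t}[g_s(y)-g_s(x)],$$

where $s$ is the step of the departure.

If no dirty departure separates two successive clean ones, the set $y$ of the first equals the set $x$ of the second. The sum therefore telescopes, apart from dirty departures and changes of $g_s$. Thus $G$ is negligible.

The difference between $G$ and its compensator is a negligible martingale. By Steps 1 and 2, the compensator differs negligibly from

$$\sum_{s\le t,\ s\text{ quiet}}\mathcal L_{\lambda_s}g_s(\mathcal V_s).$$

Apply (9), and recall that $\eta$ is arbitrary. It follows that the sum of $f_{\lambda_s}(\mathcal V_s)$ over quiet steps is negligible.

**Step 5: samples at weak anomalies.** Sum (8) over quiet steps, and restore the other steps using Step 2. By (1),

$$\frac{\Phi(\kappa_hn^h_t)}{\kappa_h}\le\sum_{j\le N}\frac{\Phi(\kappa_jt)}{\kappa_j}+\text{a negligible term}.$$

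For fixed $u,\beta>0$, we have $\Phi(ut^\beta)/F\to\beta$. Since $\kappa_h\le\kappa_{N+1}$, we conclude that $n^h_t\le t^{\theta+\eta/2}$ with high probability.

Finally, $W_t\le Z+\sum_{h=N+1}^bn^h_t$. ∎

**Proof of Theorem 2.** Write $T=T(H)$.

If $Z\le t/2$, some anomaly has at least $t/(2b)$ samples by step $t$. Lemmas 1 and 8 therefore give $\Pr(T>t)=O(t^{-2})$ for all $t\ge m:=\lceil CH\rceil$, when $C$ is large. With $T'=\min\{T,m\}$, it follows that

$$\mathbb ET\le\mathbb ET'+O(1)=O(H).$$

Let $Y_s=\sum_{j\le N}S^j_{n^j_s}$. By (2), $Y_s\le\Lambda_s$, so $Y_{T'-1}\le H$.

The last increment $Y_{T'}-Y_{T'-1}$ is at most the sum, over $j\le N$, of the largest absolute increment among the first $m$ samples of $j$. This sum has mean $O(\sqrt{\log m})$. Optional stopping gives

$$H+O(\sqrt{\log H})\ge\mathbb EY_{T'}=\mathbb E\sum_{j\le N}\kappa_jn^j_{T'}\ge\kappa_*(\mathbb ET'-\mathbb EW_m).$$

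By Lemma 8, $\mathbb EW_m\le m^{\theta+\eta}+O(1/m)$ for every $\eta>0$. Hence $R(H)\le H^{\theta+o(1)}$. ∎

## D Proof of Theorem 3

**Upper bound.** Let $\sigma_k$ be the number of samples that the uninflated upper CUSUM at cell $k$ needs to exceed $H$. The classical run-length estimate for Gaussian CUSUM gives $\mathbb E\sigma_k\le Ce^H$ [16].

Inflation only increases the statistics, and every step takes at least one sample. Thus $T(H)\le\sum_k\sigma_k$.

**Lower bound.** Let $m=\lceil H^{K+3}\rceil$. We bound $\Pr(T(H)=t)$ uniformly in $t$.

Before the alarm, every statistic is at most $H$. A UAV therefore moves to any specified free neighbor with probability at least $1/(8(H+2))$. Follow a nearest UAV, as in Step 2 of Lemma 8. In each block of $K+1$ steps, a given cell is sampled, or the alarm occurs, with conditional probability at least $(8(H+2))^{-K}$.

Suppose $t>m$. By a Chernoff bound, the event $T(H)\ge t$ implies that every cell has at least $\lceil H^2\rceil$ samples in steps $t-m+1,\dots,t-1$, outside an event of probability $e^{-cH^3}$.

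For each cell and each sign, the first $\lceil H^2\rceil$ increments after step $t-m$ sum to less than $-H$, outside an event of probability $e^{-cH^2}$. Outside these exceptional events, every one-sided CUSUM visits zero during $[t-m,t]$. For $t\le m$, it is zero at time 0.

An alarm at $t$ then requires $N$ distinct cells, with a sign and a starting time for each, whose subsequent increments through step $t$ sum to more than $H$. There are at most $(2K(m+1))^N$ choices.

For each choice, the exponential of the sum is a product of likelihood ratios and has mean one. Markov's inequality gives, for large $H$,

$$\Pr(T(H)=t)\le(2K(m+1))^Ne^{-H}+e^{-cH^2}\le H^Ce^{-H}=:q.$$

Therefore

$$\mathrm{ARL}_0(H)\ge\sum_{t\ge0}(1-tq)_+\ge\frac1{2q}.$$

Enlarging $C$ completes the proof. ∎
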